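# A Clock Is Enough: The Height a Monotone Potential Needs to Drive Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-rewards are usually thought to help exploration by signalling which experiences are valuable, and those built from bounded monotone potentials over the history also resist reward-hacking. We ask how high such a potential must climb to make a greedy agent explore, and how much height a good signal saves. We study the certainty-equivalent learner, which plans with sample averages of its shaped rewards. In every bandit the answer is a sharp threshold at $\Lambda\ln\ln T$, where $T$ is the number of episodes and $\Lambda$ is explicit. Below it, every monotone potential leaves regret $T^{1-o(1)}$, even one designed with knowledge of the best arm. Above it, a *clock*, a potential that depends only on elapsed time, gives polylogarithmic regret. Clocks of the same order learn every finite episodic MDP, and our bound on their height is asymptotically attained at every horizon. Finally, a bounded clock of height about $c\ln\ln T$ gives the minimax regret $O(\sqrt{AT})$ on $A$-armed bandits for every $c>1$, while no monotone potential can do so with $c<1$.

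## 1 Introduction

A greedy reinforcement learning (RL) agent can be trapped by a little bad luck. If the best action disappoints the first few times, the agent drops it and never corrects its estimate. Intrinsic motivation and reward shaping address this by adding pseudo-rewards, e.g., for reaching novel states. The agent may then chase the pseudo-rewards instead of solving the task.

Lidayan, Dennis and Russell [11] treat pseudo-rewards as shaping in the Bayes-Adaptive MDP (BAMDP), whose state is the agent's whole history. They classify them by whether they signal the value of information, the value of opportunity, or both. They also prove that shaping with a bounded, monotone increasing potential eventually preserves approximate optimality. That theorem makes any finite height safe, but does not say what height is useful. Their typology also has one empty cell, for pseudo-rewards that signal neither value [11, Table 1].

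We show that the empty cell contains potentials of optimal height. These are *clocks*, which ignore actions, observations and rewards. A rising clock charges every action the same growing tax, so it cannot change the ranking of policies. It does change the ranking of *estimates*, because a neglected action is remembered at an older, lower tax. The resulting bonus compounds, and the number of retries grows exponentially in the height. About $\ln T$ retries are needed to overcome bad luck, so the right height is of order $\ln\ln T$. For instance, subtracting $\ln\ln(e+k)$ from the $k$-th reward gives the greedy algorithm polylogarithmic regret in every bandit with rewards in $[0,1]$.

Next, we prove that no monotone potential compounds faster. Our lower bound lets the designer know the true MDP, and it matches the clock's leading constant in every bandit. We finally stop the clock, obtaining a bounded monotone potential under which the greedy algorithm is minimax optimal, with no logarithmic loss.

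## 2 Background

### 2.1 Episodic Markov Decision Processes

An MDP $M$ has finitely many states, arranged in layers $1,\dots,H$, and finitely many actions. Each episode starts at $s_1$. A state-action pair $x=(s,a)$ produces a random reward in $[0,1]$ and a state in the next layer, or a terminal state after layer $H$. Returns are discounted by $\gamma\in(0,1)$. We write $V^\pi$ and $V^*$ for the value of $\pi$ and the optimal value. A *bandit* is the case $H=1$.

Policies are deterministic and Markov. The *support* of a policy is the set of pairs it visits with positive probability. We assume that some policy is suboptimal, and let $\Delta>0$ be the smallest positive value of $V^*(s_1)-V^\pi(s_1)$. An agent using $\pi_k$ in episode $k$ has regret
$$\mathrm{Reg}_T=\mathbb E\sum_{k=1}^T\big(V^*(s_1)-V^{\pi_k}(s_1)\big).$$
We draw an i.i.d. sequence of outcomes for each pair in advance, and reveal the $n$-th on its $n$-th visit.

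### 2.2 Monotone Potentials

Let $h_t$ be the history of the first $t$ steps, across episodes. A *BAMDP potential-based shaping function* [11] adds the pseudo-reward
$$F_t=\gamma\phi(h_t)-\phi(h_{t-1})=-(1-\gamma)\phi(h_{t-1})+\gamma\big(\phi(h_t)-\phi(h_{t-1})\big).\tag{1}$$
The potential $\phi$ is *monotone* if it never decreases along a history. The last term of (1) is then a one-off payment for raising $\phi$, and the term before it is a tax on every step.

**Definition 2.1 (Height and clocks).** The *height* of a monotone potential over $T$ episodes is
$$\mathrm{ht}_T(\phi)=(1-\gamma)\sup\big(\phi(h_{TH})-\phi(h_0)\big),$$
with the supremum over realizable histories. A *clock* is a potential for which $\phi(h_t)$ depends only on $t$.

### 2.3 The Certainty-Equivalent Learner

We use the tabular, point-estimate form of the certainty-equivalent algorithm in [11]. The learner observes shaped rewards and does not know $\phi$. After $k$ episodes, let $n_k(x)$ be the number of visits to $x$. For a tried pair, let $\hat P_k(\cdot\mid x)$, $\hat r_k(x)$ and $\tilde r_k(x)$ be the empirical transition law, average real reward and average shaped reward. The learner computes
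$$\tilde Q_k(x)=\tilde r_k(x)+\gamma\sum_{s'}\hat P_k(s'\mid x)\max_{a'\text{ tried}}\tilde Q_k(s',a'),$$
with terminal value zero. In episode $k+1$ it takes an untried action if the current state has one, and otherwise maximizes $\tilde Q_k$. Ties follow a fixed order.

This learner has no random exploration and no optimistic initial values. Adding a constant to all its rewards has no effect on its behavior.

## 3 Monotone Potentials Explore by Compounding

### 3.1 A Rising Tax Acts as a Bonus

Let $u_1\le u_2\le\cdots$ be nonnegative taxes with $u_k=O(k)$, and put $\delta_k=u_{k+1}-u_k$. Define the *credit* and the *bonus* of a tried pair by
$$B_k(x)=\sum_{j\le k:\ x\text{ visited in episode }j}(u_k-u_j),\qquad b_k(x)=\frac{B_k(x)}{n_k(x)}.$$

**Lemma 3.1 (Compounding).** *There is a monotone clock with $F_t=-u_k$ throughout episode $k$, and its height is at most $\sup_k u_k$. Under this clock, the learner acts as if it planned with rewards $\hat r_k+b_k$. Moreover,*
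$$B_{k+1}(x)=B_k(x)+n_k(x)\delta_k=B_k(x)\Big(1+\frac{\delta_k}{b_k(x)}\Big),\tag{2}$$
*where the second form requires $B_k(x)>0$.*

*Proof.* Take $\phi(h_t)=\sum_{j\ge0}\gamma^j u_{\lceil (t+1+j)/H\rceil}$. This gives the stated taxes, and $(1-\gamma)\phi$ is a weighted average of future taxes. We have $\tilde r_k=\hat r_k+b_k-u_k$, and the common term $u_k$ does not affect choices. Equation (2) follows from the definition of $B_k$. ∎

Suppose an action looks worse than the current favorite by $d$. It is retried whenever its bonus rises above roughly $d$. By (2), its credit and its count then grow by a factor of about $e$ for each rise of $d$ in the tax.

### 3.2 Signalling Value Does Not Speed Up Compounding

A potential that knows the best action can also pay it directly, through the last term of (1). But these payments total at most $\mathrm{ht}_T(\phi)/(1-\gamma)$, and averaging soon dilutes them.

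**Lemma 3.2 (Cost of retries).** *Let $\phi$ be monotone, let $G\ge\mathrm{ht}_T(\phi)/(1-\gamma)$, and let $x,x'$ be pairs at the same state. Fix $d>0$ and an integer $N\ge1$. Consider a run of $T$ episodes in which $x$ is used at least $N+1$ times. Suppose that whenever $x$ is used in episode $k+1$ with $1\le n_k(x)\le N$,*
$$\hat P_k(\cdot\mid x)=\hat P_k(\cdot\mid x')\quad\text{and}\quad\hat r_k(x)\le\hat r_k(x')-d.$$
*Then between the first and the $(N+1)$-th use of $x$, the quantity $(1-\gamma)\phi$ rises by at least*
$$d\ln\frac{N}{G+2}-1.$$

*Proof.* Let $a_n$ be the value of $(1-\gamma)\phi$ just before the $n$-th use of $x$, and let $\bar a_n$ be the mean of $a_1,\dots,a_n$. For $1\le n\le N$, the $(n+1)$-th use is a greedy choice, made after $x'$ has been tried. By (1), at that moment
$$\hat r_k(x)-\bar a_n+G/n\ \ge\ \tilde r_k(x)\ \ge\ \tilde r_k(x')\ \ge\ \hat r_k(x')-a_{n+1}.$$
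Hence
$$\bar a_{n+1}-\bar a_n=\frac{a_{n+1}-\bar a_n}{n+1}\ge\frac d{n+1}-\frac G{n(n+1)}.$$
These increments are also nonnegative. Summing over $\lfloor G\rfloor+1\le n\le N$ gives $a_{N+1}-a_1\ge\bar a_{N+1}-\bar a_1\ge d\ln(N/(G+2))-1$. If that range is empty, the bound is trivial. ∎

## 4 Exploring with Clocks

### 4.1 Definition of the Deficit

The height that an MDP requires depends on how bad an optimal policy can be made to look. Let $\underline V^\pi(s)$ be the essential infimum of the return of $\pi$ from $s$.

**Definition 4.1 (Deficit).** The *deficit* of $M$ is
$$\Lambda(M)=\min_{\pi\text{ optimal}}\ \sum_{s\text{ reached by }\pi}\big(V^*(s)-\underline V^\pi(s)-\Delta\big)_+ ,$$
where the sum is over states reached with positive probability.

In a bandit, $\Lambda=(\mu_2-\underline r)_+$. Here $\mu_2$ is the largest suboptimal mean, and $\underline r$ is the largest essential infimum of the reward among optimal arms. E.g., Bernoulli arms with means $0.9$ and $0.1$ have $\Lambda=0.1$. Every bandit has $\Lambda<1$, and every MDP with $S$ states has $\Lambda<HS$.

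### 4.2 An Iterated-Logarithm Clock Learns Every MDP

**Theorem 4.2.** *Let $c>\Lambda(M)$. The clock with taxes $u_k=c\ln\ln(e+k)$ has height $c\ln\ln T+O(1)$, and there is a constant $C=C(M,\gamma,c)$ such that for all $T$,*
$$\mathrm{Reg}_T\le C\ln^C(e+T).$$

*Proof sketch.* Suppose estimates are accurate after $N$ samples. Apart from a bounded stretch of tax, an optimal policy can look bad only while one of its pairs has fewer than $N$ samples and a small bonus. By (2), this uses up at most about $\Lambda\ln N$ of the tax. So some optimal policy is learned by episode $\exp(O(N^\beta))$ with $\beta<1$. This time has finite mean because $N$ has an exponential tail. Later mistakes grow at most exponentially in the tax. See Appendix A.2 for the full proof.

Thus $c=1$ works for all bandits at once, and $c=HS$ works for all MDPs of a given size. These clocks are unbounded. They still preserve optimality exactly, since every policy receives the same pseudo-return in each episode.

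### 4.3 Lower Potentials Fail, Whatever They Signal

Besides bandits, we consider a *chain* $M_{H,p}$, for $0<p<1$, with decision states $s_1,\dots,s_H$ and a sink path that pays nothing. Each $s_l$ has two actions.

- The *safe* action pays $p^{H+1}$ and enters the sink.
- The *risky* action succeeds with probability $p$. It then pays $1-\gamma$ and moves to $s_{l+1}$, or pays $1$ if $l=H$. On failure it pays $0$ and enters the sink.

Backward induction gives $p^H\le V^*(s_l)\le1$. So the risky actions are optimal and $\Lambda(M_{H,p})\le H$.

**Theorem 4.3.** *Suppose that either (a) $M$ is a bandit and $0\le c<\Lambda(M)$, or (b) $M=M_{H,p}$ and $0\le c<Hp^{H+1}$. Then there are $\beta<1$ and $C$ such that, for all large $T$, every monotone potential with $\mathrm{ht}_T(\phi)\le c\ln\ln T$ gives*
$$\mathrm{Reg}_T\ge T\exp\big(-C(\ln T)^\beta\big)=T^{1-o(1)}.$$
*The potential may depend on $M$, on $T$ and on the entire history.*

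*Proof sketch.* With probability $T^{-o(1)}$, the first $(\ln T)^\beta$ samples of each optimal action are bad. By Lemma 3.2, the potential runs out of height before the learner gets through them. In the chain these costs add, because each state is discovered only after the preceding bad run ends. See Appendix A.3 for the full proof.

Together, Theorems 4.2 and 4.3 locate the threshold of every bandit at $c=\Lambda$, both for a clock and for a designer who knows the answer. Letting $p\to1$ in the chain shows that the sum over states in Definition 4.1 is needed at every horizon.

### 4.4 A Bounded Clock Is Minimax Optimal

The clock of Theorem 4.2 is wasteful when gaps are small. In a bandit with a unique best arm, it pulls an arm with gap $\Delta_a$ a total of $(\ln T)^{c/\Delta_a+o(1)}$ times, almost surely (Appendix A.5). To get a uniform guarantee, we slow the clock by the number of arms and stop it with one last jump.

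**Theorem 4.4.** *Let $c>1$, $T\ge A\ge2$ and $D=\lceil\sqrt{AT}\rceil$. Use the clock with taxes*
$$u_k=\begin{cases}c\ln\ln(e+k/A),&k\le D,\\ u_D+1,&k>D.\end{cases}$$
*Its potential is bounded and monotone, with height at most $c\ln\ln(e+D/A)+1$. On every $A$-armed bandit,*
$$\mathrm{Reg}_T\le C\sqrt{AT},$$
*where $C$ depends only on $c$.*

*Proof sketch.* Greedy play keeps the best arm's bonus below the average bonus, up to estimation error. So its credit compounds almost as fast as the total credit, and it receives a share of order $1/A$ of the first $D$ pulls. The jump turns those pulls into a credit of order $\sqrt{T/A}$. That credit keeps its estimated value above its true mean, up to $O(\sqrt{A/T})$, while the total credit of all arms is only $O(D)$. See Appendix A.4 for the full proof.

Both the regret and the height are optimal. For $T\ge A$, every algorithm has regret $\Omega(\sqrt{AT})$ on some Bernoulli bandit [2]. For any $c<1$, Theorem 4.3 applies to Bernoulli bandits whose two largest means are distinct and lie in $(c,1)$. So for fixed $A$, the best worst-case regret available from monotone shaping drops from $T^{1-o(1)}$ to $\Theta(\sqrt{AT})$ as $c$ crosses $1$.

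## 5 Related Work

**Potential-Based Shaping** Ng et al. [13] proved that state potentials preserve optimal policies. Devlin and Kudenko [6], Forbes et al. [8] and Lidayan et al. [11] extended this to potentials that change during training; Bahrpeyma [3] surveys the area. These guarantees concern exact maximizers of the shaped return, so they are consistent with Theorem 4.3. Viteri et al. [17] likewise judge intrinsic rewards by their exact maximizers. Gupta et al. [9] bound the benefit of shaping terms that approximate the optimal value. We know of no earlier lower bound on the height of history-dependent potentials, or regret guarantee for a clock.

**Shaping as Initialization** Wiewiora [18] showed that state potentials are equivalent to Q-value initialization. Dann et al. [5] use initialization effects to explain gains from shaping. Closest to our work, Sun et al. [14] observe that a constant negative reward shift acts as optimism and helps exploration. The idea that an uninformative shift can help is therefore not ours. A constant shift has no effect on our learner, however, and our results come from compounding. Large optimistic initial values can make greedy agents explore [7, 16], and bonuses proportional to $1/n$ appear in [10, 12]. The last phase of Theorem 4.4 uses such a bonus, but builds its numerator, of order $\sqrt{T/A}$, from a height of order $\ln\ln T$.

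**Greedy Bandit Algorithms** Banihashem et al. [4] quantify how myopic agents fail after unlucky early samples, and our lower bound uses the same kind of event. Zhou et al. [20] study greedy rules tuned to a finite horizon. Sutton's Dyna-Q+ [15] adds an explicit, action-specific bonus for time since the last trial. Xu et al. [19] exploit sample averaging to make bandit algorithms fail without observing their actions. The rate $O(\sqrt{AT})$ was first attained by Audibert and Bubeck [1] with purpose-built algorithms. Theorem 4.4 attains it with the greedy algorithm unchanged and a reward offset that is fixed in advance and common to all arms.

## 6 Discussion

For a learner that averages its shaped rewards, a monotone potential can drive exploration through its tax alone. In bandits, even perfect knowledge of value does not reduce the required height to leading order. This suggests a control for experiments with such potentials: replay the recorded potential as a clock in an independent run, and see how much of the gain remains.

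Our results do not show that value signals are useless. The constants in Theorem 4.2 depend on the MDP and may be very large, so a good signal may save much time even where it saves no height. We have not determined the threshold of every individual MDP with $H>1$, or the behavior at $c=\Lambda$. The analysis also does not cover function approximation, or agents that model $\phi$ and subtract it.

## A Proofs

### A.1 Facts About the Schedule

For an integer $A\ge1$, put $z_k=\ln(e+k/A)$, $u_k=c\ln z_k$ and $\bar b_k=u_k-\frac1k\sum_{j\le k}u_j$. With $C$ depending only on $c$,
$$\delta_k\le\frac c{kz_k},\qquad \bar b_k\le\frac C{z_k},\qquad\text{and}\qquad \bar b_k\ge\frac1{Cz_k}\ \text{ for }k\ge2A.\tag{3}$$

The first bound follows by differentiation. For the second, note that $z_k-z_j\le\ln(k/j)$. If $z_j\ge z_k/2$, then $u_k-u_j\le2c\ln(k/j)/z_k$, and $\ln(k/j)$ averages to at most $1$ over $j\le k$. The other $j$ form a fraction at most $e^{-z_k/2}$, and each contributes at most $u_k$. For the third, at least a third of the indices have $j\le k/2$. These satisfy $z_k-z_j\ge\ln\frac{e+2}{e+1}$, and always $u_k-u_j\ge c(z_k-z_j)/z_k$.

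Next, suppose a pair has $B_k\ge1$ and $b_k\le y$ for all $k$ in a finite nonempty set $J$. Credit never decreases, so (2) and (3) give
$$\ln B_{1+\max J}\ \ge\ \sum_{k\in J}\ln\Big(1+\frac{\delta_k}y\Big)\ \ge\ \frac1y\sum_{k\in J}\delta_k-\frac{c^2}{y^2}.\tag{4}$$

Finally, a pair is visited at most once per episode, and its average past tax never decreases. Thus, for a pair tried by episode $j\le k$, and with $n=n_k(x)$,
$$b_k(x)\le b_j(x)+u_k-u_j,\qquad b_k(x)\le u_k-u_n+\bar b_n.\tag{5}$$

### A.2 Proof of Theorem 4.2

We use A.1 with $A=1$. The height follows from the formula for $\phi$ in Lemma 3.1. Let $\hat V_k\ge0$ be the optimal value, over tried actions, of the empirical model with rewards $\hat r_k+b_k$.

Let $\pi^*$ attain the minimum in Definition 4.1, and let $S_*$ be the states it reaches. Choose $\varepsilon\in(0,\Delta/2)$ so that the numbers
$$d_s=\big(V^*(s)-\underline V^{\pi^*}(s)-\Delta\big)_++\varepsilon$$
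satisfy $\sum_{s\in S_*}d_s<c$. Put $\eta'=\Delta/(2H)$. A small $\eta\le1/2$ is fixed in Step 2. Constants $C$ may depend on all of these, but not on $k$ or $N$.

Fix an integer $N\ge1$. A pair is *known* at index $k$ if $n_k(x)\ge N$. It is *$y$-flagged* if it is unknown or $b_k(x)>y$. The index $k$ is *$y$-flagged* if the support of $\pi_{k+1}$ contains a $y$-flagged pair. A pair is *certified* if it lies in the support of an optimal policy whose whole support is known. Let $\tau$ be the first index at which some pair is certified. Let $L_k$ count the suboptimal policies among $\pi_1,\dots,\pi_k$.

**Step 1: a good event.** Let $p_0$ be the least positive probability with which any policy visits any pair. Suppose $J_k\le I_k$ are indicators, $I_k$ is determined by the first $k$ episodes, and $J_k$ is determined by the first $k+1$. If $J_k$ has conditional mean at least $p_0I_k$, then $\exp\sum_{j\le k}(p_0I_j/2-J_j)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-N}$,
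$$\sum_{j\le k}I_j\le\frac2{p_0}\Big(N+\sum_{j\le k}J_j\Big)\quad\text{for all }k.$$
Together with Hoeffding's inequality, this gives an event $E_N$, with $\Pr(E_N^c)\le Ce^{-N/C}$, on which the following hold at all times.

1. Each known pair has empirical mean reward within $\eta$ of the truth, and empirical transition probabilities within a factor $1\pm\eta$ of the truth.
2. For $y\in\{\eta,\eta'\}$, the number of $y$-flagged indices is at most $C$ times the sum of $N$ and the number of visits to $y$-flagged pairs in the episodes following those indices.
3. Each optimal policy is used at most $CN$ times up to the episode in which its support becomes known.

For item 3, apply the inequality to each optimal policy and each pair in its support. We work on $E_N$, and discard the null event on which an impossible outcome is observed.

By (3) and (5), $b_k(x)>\eta$ implies that $n=n_k(x)$ satisfies either $n\le C$ or $u_n\le u_k-\eta/2$. Hence $n\le Ck^\theta$, where $\theta=e^{-\eta/(2c)}<1$. Each visit raises the count by one, so item 2 gives
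$$\#\{j\le k:\ j\text{ is }\eta\text{-flagged}\}\le C(N+k^\theta).\tag{6}$$

**Step 2: value estimates.** Call $k$ *early* if some pair was first tried in an episode $j\le k$ with $u_k<u_j+H$. Call $k$ *low at* $s\in S_*$ if it is not early and $x=(s,\pi^*(s))$ is tried, unknown, and has $b_k(x)<d_s$. There is $C_0$, depending only on $M$ and $\gamma$, such that:

- (a) If $k$ is not $y$-flagged, then $\hat V_k(s_1)\le V^{\pi_{k+1}}(s_1)+C_0\eta+Hy$.
- (b) If $x$ is certified at $k$, then $\hat V_k(s_1)\ge V^*(s_1)-C_0\eta+b_k(x)/C_0$.
- (c) If $k$ is neither early nor low, then $\hat V_k(s_1)\ge V^*(s_1)-\Delta+\varepsilon-C_0\eta$.

Claims (a) and (b) hold because a policy with known support has empirical visit probabilities within factors $(1\pm\eta)^H$ of the true ones. In (a), $\pi_{k+1}$ uses only tried actions on its support, so it is greedy there.

For (c), consider a visited state $s\in S_*$ and $x=(s,\pi^*(s))$. If $x$ is untried, every tried action at $s$ has been used exactly once. As $k$ is not early, its bonus is at least $H$, so $\hat V_k(s)\ge H\ge V^*(s)$.

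If $x$ is tried, each of its observed outcomes satisfies $r+\gamma\underline V^{\pi^*}(s')\ge\underline V^{\pi^*}(s)$. Backward induction therefore gives $\hat V_k(s)\ge\underline V^{\pi^*}(s)+b_k(x)$. As $k$ is not low, we conclude that $V^*(s)-\hat V_k(s)\le\Delta-\varepsilon$ whenever $x$ is unknown.

If $x$ is known, item 1 shows that $V^*(s)-\hat V_k(s)$ is at most $(H+1)\eta$ plus $\gamma$ times its largest value at an observed successor. A second backward induction proves (c).

Now fix $\eta$ with $(2C_0+H)\eta<\min\{\varepsilon,\eta'/(2C_0)\}$. Comparing (a) with (b) and (c) yields:

- (i) If $k$ is not early, low or $\eta$-flagged, then $\pi_{k+1}$ is optimal.
- (ii) If $k\ge\tau$ is not $\eta'$-flagged, then $\pi_{k+1}$ is optimal.
- (iii) If $k$ is not $\eta$-flagged, then every certified pair has $b_k(x)\le\eta'/2$.

**Step 3: bounding $\tau$.** Give index $k$ the weight $\delta_k$. The indices $1\le k<\tau$ have total weight $u_\tau-u_1$, which is infinite if $\tau$ is. By (i), each belongs to one of three groups.

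- *Early indices.* These weigh at most $H+c$ per pair.
- *Indices low at some $s$.* At each of them, the pair $(s,\pi^*(s))$ has $B_k\ge1$, $b_k<d_s$ and $B_{k+1}\le N(d_s+c)$. By (4), those low at $s$ weigh at most $d_s\ln N+C$.
- *Indices that are $\eta$-flagged or followed by an optimal policy.* By (6) and item 3, at most $C(N+k^\theta)$ of them lie below any $k\le\tau$. Those below $N^{1/\theta}$ weigh at most $c\ln\ln(e+N)+C$. Among the rest, $[2^i,2^{i+1})$ contains at most $C2^{i\theta}$, each of weight at most $c2^{-i}$. So the rest weigh at most $C$.

Adding these bounds,
$$c\ln\ln(e+\tau)\le\Big(\sum_{s\in S_*}d_s\Big)\ln N+c\ln\ln(e+N)+C.$$
Since $\sum_s d_s<c$, there is $\beta<1$, independent of $N$, with
$$\tau\le\exp(CN^\beta).\tag{7}$$

**Step 4: later mistakes.** By (3) and (6), we can choose an integer $C_1$ such that for all $k\ge C_1N$, the interval $[k/2,k]$ contains an index that is not $\eta$-flagged, and the tax varies over it by at most $\eta'/2$.

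For a pair $x$, let $k_x\le\infty$ be the larger of $C_1N$ and the first index at which $x$ is certified. Item 3 gives
$$n_i(x)\le L_i+CN\qquad(i\le k_x).\tag{8}$$

Suppose that $k\ge k_x$ and $b_k(x)>\eta'$. By (5), $b_j(x)>\eta'/2$ for all $j$ with $\max\{k_x,k/2\}\le j\le k$. By (iii), this forces $k/2<k_x$. Then (2) gives
$$B_k(x)\le B_{k_x}(x)\exp\big(2(u_k-u_{k_x})/\eta'\big)\le eB_{k_x}(x).$$

Recall that $B_j(x)=\sum_{i<j}n_i(x)\delta_i$. Whether or not $k\ge k_x$, it follows from (8) that a pair which is $\eta'$-flagged at $k$ has
$$n_k(x)\le N+\frac e{\eta'}\sum_{i<k}(L_i+CN)\delta_i .$$
Up to an additive one, this also bounds the number of its $\eta'$-flagged visits so far. By (ii) and item 2,
$$L_k+N\le C(\tau+N)+C\sum_{i<k}(L_i+N)\delta_i .$$
The discrete Gronwall inequality gives $L_k\le C(\tau+N)e^{Cu_k}$.

Finally, let $N_*$ be the least $N$ for which $E_N$ holds. It has an exponential tail. By (7), $L_T\le\exp(CN_*^\beta)\ln^C(e+T)$, and the first factor has finite mean. Since $\mathrm{Reg}_T\le H\,\mathbb EL_T$, the theorem follows. ∎

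### A.3 Proof of Theorem 4.3

We use one standard fact. For bounded i.i.d. variables with mean $\mu$ and any $\varepsilon>0$, there is positive probability that every running average is at least $\mu-\varepsilon$. Indeed, the associated walk with drift $\varepsilon$ tends to infinity, so it attains its minimum at some fixed time with positive probability. The walk restarted at that time has the original law.

In both cases we put $G=c\ln\ln T/(1-\gamma)$ and $N=\lceil(\ln T)^\beta\rceil$, so that
$$\ln\frac N{G+2}=(\beta-o(1))\ln\ln T.\tag{9}$$

**(a) Bandits.** Choose $\varepsilon>0$ with $d=\Lambda-2\varepsilon>c$, and choose $\beta\in(c/d,1)$. Let $x'$ be an arm with mean $\mu_2$. Consider the event that all running averages of $x'$ are at least $\mu_2-\varepsilon$, and that the first $N$ rewards of every optimal arm are at most $\underline r+\varepsilon$. By independence, it has probability at least $e^{-CN}$.

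On this event, if an optimal arm were pulled $N+1$ times, Lemma 3.2 and (9) would give $\mathrm{ht}_T(\phi)\ge(d\beta-o(1))\ln\ln T$. This is impossible for large $T$. So at least $T-CN$ pulls are suboptimal, and $\mathrm{Reg}_T\ge\Delta(T-CN)e^{-CN}$.

**(b) Chains.** Put $d=p^{H+1}$ and choose $\beta\in(c/(Hd),1)$. Let $x_l$ be the risky pair at $s_l$. Consider the event that, for each $l$, the first $N$ samples of $x_l$ fail, and every nonempty initial segment of its later samples has success frequency at least $p/2$. This event has probability at least $e^{-CN}$.

On it, Lemma 3.2 applies to $x_l$ and the safe pair at $s_l$, since both lead only to the sink while $n_k(x_l)\le N$. Also, $x_{l+1}$ is first used after the $(N+1)$-th use of $x_l$. If $x_H$ were used $N+1$ times, the $H$ rises would add up to $(Hd\beta-o(1))\ln\ln T$, which is impossible for large $T$. Hence $n_T(x_H)\le N$.

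Let $W$ be the total number of safe actions taken. For $l<H$ we have $n_T(x_{l+1})+W\ge\frac p2(n_T(x_l)-N)$. Iterating gives $T\le W+n_T(x_1)\le C(W+N)$.

Regret is the expected discounted sum of the gaps $V^*(s)-Q^*(s,a)$ of the actions taken, where $Q^*$ is the optimal action value. Each safe action has gap at least $p^H(1-p)$. Therefore $\mathrm{Reg}_T\ge\gamma^Hp^H(1-p)(T/C-N)e^{-CN}$. ∎

### A.4 Proof of Theorem 4.4

In this section constants depend only on $c$. Fix an optimal arm, with mean $\mu^*$. Symbols $n_k,B_k,b_k$ without an argument refer to this arm, and $\hat\mu(m)$ is the mean of its first $m$ rewards. We first show that it keeps a fair share of the pulls.

**Lemma A.1 (Fair share).** *Let $c>1$ and $u_k=c\ln\ln(e+k/A)$ for all $k$. There is a random variable $Y\ge1$ with $\mathbb EY^4\le C$ such that $n_k\ge k/(AY)$ for all $k\ge A$.*

*Proof.* Let $R_k$ be the total real reward in the first $k$ rounds. Let $N$ be the least positive integer such that, with $g(y)=\sqrt{(N+\ln y)/y}$,
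$$\hat\mu(m)\ge\mu^*-g(m)\ \text{ for all }m,\qquad R_k\le k\big(\mu^*+g(k)\big)\ \text{ for all }k.$$
The Azuma–Hoeffding inequality and a union bound give $\Pr(N>j)\le4e^{-2j}$. The function $g$ decreases on $[1,\infty)$.

*A bound on the bonus.* Let $k\ge2A$, and let $w(m)$ be the average tax on the first $m$ pulls of the optimal arm. Let $m_k$ minimize $\hat\mu(m)-w(m)$ over $1\le m\le n_k$.

Delete the last pull of each arm from the first $k$ rounds. If an arm has pulls remaining, its deleted pull was greedy, so the remaining ones have average shaped reward at least $\hat\mu(m_k)-w(m_k)$. The $k-A$ remaining pulls have total real reward at most $\min\{k-A,R_k\}$. Their average tax is at least
$$\frac1{k-A}\sum_{j\le k-A}u_j\ \ge\ u_k-\bar b_k-\frac{Au_k}k .$$
Also $w$ is nondecreasing, and $R_k/(k-A)\le\mu^*+2A/k+2g(k/A)$. Combining these facts,
$$b_k\le u_k-w(m_k)\le\bar b_k+\frac{Au_k}k+\min\Big\{1,\ \frac{2A}k+2g(k/A)+g(m_k)\Big\}.\tag{10}$$

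Put $q=\sqrt c>1$. Since $k/A=e^{z_k}-e$, the right side of (10) is at most $\min\{q,2\}$ once $z_k\ge C$. Let $k^-$ be the last index with $u_{k^-}<u_k-2$. The $m_k$-th pull of the optimal arm paid a tax of at least $w(m_k)\ge u_k-2$. So, for $z_k\ge C$,
$$m_k>n_{k^-},\qquad z_{k^-}\ge z_k/C.\tag{11}$$
We now apply (10) three times, improving the bound on $m_k$ each time.

*First pass.* For $z_k\ge C$ we have $b_k\le q$ and $B_k\ge u_k-u_A\ge1$. By (4), $\ln B_k\ge u_k/q-C=q\ln z_k-C$. Hence $n_k\ge B_k/q\ge z_k^q/C$. By (11), $m_k\ge z_k^q/C$ as well.

*Second pass.* Fix $q'\in(1,q)$ and put $\theta=\min\{1,(q-q')/2\}$. From now on assume $z_k\ge CN^{1/q'}$. By (11), enlarging $C$ makes bounds already obtained in such a range valid throughout $[k^-,k]$.

In this range, $Au_k/k$, $A/k$ and $g(k/A)$ are all at most $Cz_k^{-3}$, and $g(m_k)\le Cz_k^{-\theta}$. Thus (3) and (10) give a number $y=Cz_k^{-\theta}$ that bounds both $b_j$ and $\delta_j$ for $k^-\le j<k$. The first inequality in (4) yields
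$$\ln B_k\ge\frac{u_k-u_{k^-}}{2y}\ge\frac{z_k^\theta}C .$$
By (11), it follows that $m_k\ge\exp(z_k^\theta/C)/q$.

*Third pass.* Now $g(m_k)\le Cz_k^{-3}$ too. By (3) and (10),
$$b_k\le\bar b_k\,(1+Cz_k^{-2})$$
for all $k\ge k_0$, where $2A\le k_0\le A\exp(CN^{1/q'})$ and $B_{k_0}\ge1$.

The total credit $\bar B_k=k\bar b_k$ satisfies $\bar B_{k+1}=\bar B_k(1+\delta_k/\bar b_k)$, and $\delta_k/\bar b_k\le C/k$ by (3). Comparing with (2), we see that $\ln(B_k/\bar B_k)$ decreases by at most $C/(kz_k^2)$ in step $k$. The sum of $1/(kz_k^2)$ over $k\ge2A$ is bounded uniformly in $A$. Therefore, for $k\ge k_0$,
$$\frac{B_k}{\bar B_k}\ge\frac{B_{k_0}}{C\bar B_{k_0}}\ge\frac1{Ck_0},\qquad\text{so}\qquad n_k=\frac{B_k}{b_k}\ge\frac k{Ck_0}.$$
The last bound also holds for $A\le k<k_0$, since $n_k\ge1$. So we may take $Y=\exp(CN^{1/q'})$. Its fourth moment is bounded because $q'>1$ and $N$ has an exponential tail. ∎

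*Proof of the theorem.* We may assume $T>D+1$. The first $D$ rounds coincide with those of Lemma A.1. After the jump all credits are constant, so for $k>D$,
$$B_k\ge n_D\ge\frac D{AY},\qquad\sum_aB_k(a)=D(1+\bar b_D)\le CD.$$
For $y>0$ define
$$Z(y)=\sup_{m\ge1}\big(\mu^*-\hat\mu(m)-y/m\big)_+,\qquad Z_*=Z\big(D/(AY)\big).$$
For every $k>D$, the optimal arm has $\hat r_k+b_k\ge\mu^*-Z_*$.

Suppose the last pull of arm $a$ is in round $k+1\ge D+2$. That pull is greedy, so
$$n_k(a)\big(\mu^*-\hat r_k(a)\big)\le B_k(a)+n_k(a)Z_* .$$
The last pulls themselves cost at most $A$ in total. Arms last pulled by round $D+1$ account for at most $D+1$ pulls. Hence
$$\mathrm{Reg}_T=\mathbb E[T\mu^*-R_T]\le CD+T\,\mathbb EZ_* .\tag{12}$$

For $v>0$, Hoeffding's lemma shows that $\exp\big(8vm(\mu^*-\hat\mu(m)-v)\big)$ is a supermartingale in $m$. Ville's inequality gives $\Pr(Z(y)>v)\le e^{-8yv}$, so $(\mathbb EZ(y)^2)^{1/2}\le1/y$. Split according to $2^j\le Y<2^{j+1}$, use that $Z$ is nonincreasing, and apply Cauchy–Schwarz:
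$$\mathbb EZ_*\le\sum_{j\ge0}\frac{2^{j+1}A}D\Pr(Y\ge2^j)^{1/2}\le\frac{CA}D\sum_{j\ge0}2^{-j}.$$
Substituting into (12) gives $\mathrm{Reg}_T\le C(D+AT/D)\le C\sqrt{AT}$. ∎

### A.5 Pull Counts Under the Unstopped Clock

Consider Theorem 4.2 in a bandit with a unique best arm. By A.2, $L_k=o(k)$ almost surely. So the best arm's empirical mean tends to $\mu^*$, and its bonus tends to zero by (5). Every other arm $a$ is pulled infinitely often, since otherwise its bonus would diverge and the best arm could not keep being chosen. Its empirical mean therefore tends to $\mu^*-\Delta_a$.

When $a$ is chosen, $b_k(a)\ge\Delta_a-o(1)$. A pull multiplies its bonus by at least $n_k(a)/(n_k(a)+1)$, and the bonus rises between pulls. Thus $\liminf b_k(a)\ge\Delta_a$.

When the best arm is chosen, $b_k(a)\le\Delta_a+o(1)$. This happens in every interval $[k/2,k]$ for large $k$, and the tax varies by $o(1)$ over such an interval. By (5), $b_k(a)\to\Delta_a$.

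Equation (2) now gives $\ln B_k(a)\sim u_k/\Delta_a$. Hence $n_T(a)=B_T(a)/b_T(a)=(\ln T)^{c/\Delta_a+o(1)}$ almost surely. ∎
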